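# Near-optimal routing to any number of heterogeneous queues in polynomial time via state space decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Routing Poisson arrivals to parallel exponential servers of unequal speeds is a standard test for methods that address the curse of dimensionality. We prove that minimising the mean response time in this model admits a polynomial-time approximation scheme. For every fixed $\varepsilon>0$, a policy within a factor $1+\varepsilon$ of the optimum can be computed in time polynomial in the binary length of the input. The number of servers, their rates and the load, subject only to stability, are all part of that input. The proof divides the servers into a pool and a reserve. When the optimal cost is large, the whole pool can be replaced by one counter, provided that we account for the capacity wasted by its idle servers. We determine this waste through a priority queue, show that no policy does appreciably better, and construct a policy that attains it. When the optimal cost is bounded, a finite-horizon problem of constant size suffices. The result requires equal holding costs at all servers, and the degree of the polynomial depends on $\varepsilon$.

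**Keywords:** Markov decision processes, Queueing, Dynamic routing, Approximation schemes, Foster–Lyapunov functions

## 1. Introduction

A Markov decision process (MDP) can be solved in time polynomial in its explicit description (Puterman, 2005), but a model with $n$ queues has exponentially many states. For some network control problems this growth is unavoidable (Papadimitriou & Tsitsiklis, 1999). It is therefore natural to ask which of the classical queueing models can be solved to near optimality at polynomial cost.

Alexandre et al. (2025) approach large models by partitioning the state space, embedding the process in a set of frontier states, and discarding states where a Foster–Lyapunov function is large. Their main large-scale test is routing to three or four parallel servers. The region they retain still grows exponentially with the number of servers. Other general reductions face the same obstacle. Moment matching (Braverman et al., 2020; Zhang & Gurvich, 2020) reduces the number of states roughly to its square root. For matching queues, AmaniHamedani et al. (2025) obtain a fully polynomial scheme when the number of queues is constant.

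The routing problem itself has a long history. Joining the shortest queue is optimal for identical servers (Winston, 1977; Weber, 1978), and a switching curve is optimal for two unequal servers (Hajek, 1984). For more servers there are heuristics based on policy improvement or indices (Krishnan, 1990; Argon et al., 2009). There are also asymptotic results, in heavy traffic with a fixed set of servers (Foschini & Salz, 1978) and for many servers with a fixed set of speeds (Bhambay & Mukhopadhyay, 2022). We know of no earlier polynomial-time method that comes within a factor $1+\varepsilon$ on every instance.

This paper gives such a method for the mean response time. The main difficulty is that a server can be idle while jobs wait elsewhere. With many heavily loaded servers, this changes the optimal cost by a constant factor, so a comparison with a central queue is not accurate enough. Gupta & Walton (2019) quantified the effect for identical servers in the regime of Atar (2012), by observing that the idle servers behave like an M/M/1 queue. Theirs is the closest earlier analysis. We extend their observation to arbitrary rates and prove a matching bound for all policies. A second difficulty is that very slow servers evolve on the same time scale as the total population. They must remain in the state, and they lead to a version of the slow-server problem of Lin & Kumar (1984).

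The proofs use three standard tools: conservation laws for priority queues (Coffman & Mitrani, 1980), perturbed test functions (Kushner, 1984), and exponential drift estimates (Hajek, 1982).

Section 2 states the problem and the main theorem. Section 3 introduces the partition and proves a lower bound for all policies. Section 4 presents a policy that matches it. Section 5 treats systems whose optimal cost is bounded, Section 6 completes the proof, and Section 7 concludes. The Foster–Lyapunov analysis of the aggregated model is in Appendix A.

## 2. Problem statement

Jobs arrive in a Poisson stream, whose rate we scale to one. There are $n$ servers with rational rates $\mu_1\ge\dots\ge\mu_n>0$, each with an unlimited first-come-first-served queue. Write $M_k=\mu_1+\dots+\mu_k$ and assume $M_n>1$. Each job is sent irrevocably to one queue on arrival.

Server $i$ has a Poisson clock of rate $\mu_i$, and each *ring* removes a job if one is present. Let $x_i$ be the number of jobs at server $i$ and $N=\sum_i x_i$. A policy $\mathcal L$ may randomise, use the whole past, and run clocks of its own. In particular, it may simulate the rings of empty servers. Starting from the empty system, define

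$$\eta^{\mathcal L}=\limsup_{t\to\infty}\frac1t\,E\int_0^tN(s)\,ds,\qquad \eta^*=\inf_{\mathcal L}\eta^{\mathcal L}.$$

By Little's law, this is the mean response time criterion.

**Theorem 1.** *For every fixed $\varepsilon>0$ there is a deterministic algorithm, polynomial in the binary length of $(\mu_1,\dots,\mu_n)$, that returns a number within $\varepsilon\eta^*$ of $\eta^*$ and a policy $\mathcal L$ with $\eta^{\mathcal L}\le(1+\varepsilon)\eta^*$. The policy is randomised and keeps an auxiliary state. Each of its updates takes polynomial time.*

We prove the bounds with $C\varepsilon$ in place of $\varepsilon$, for rational $\varepsilon$ below a small absolute constant. Throughout, $C$ denotes an absolute constant and $B$ a constant depending only on $\varepsilon$. Both may change between occurrences. We write $\mathcal A$ for the generator under the current decision.

A system can imitate one with more jobs by carrying fictitious jobs. Hence extra initial jobs never reduce an optimal cost.

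### 2.1. The scale of the optimal cost

Let $k_0=\min\{k:M_k>1\}$ and

$$R=\min_{k\ge k_0}\Big(k+\frac1{M_k-1}\Big),$$

with minimiser $k^*$. Servers $1,\dots,k^*$ form the *core*. The *splitting* policy sends each job to core server $i$ with probability $\mu_i/M_{k^*}$.

**Lemma 2.**

*(i) $k^*\le R$, $M_{k^*}\ge1+1/R$ and $\mu_{k^*}\ge1/(2R^2)$.*

*(ii) $\eta^*\ge\max\{R/16-1/8,\ k_0-1,\ 1/\mu_1,\ 1/(M_n-1)\}$.*

*(iii) Under splitting, $\mathcal A\sum_ix_i^2/\mu_i\le2R-N/R$.*

*Proof.* (i) Only the last claim needs an argument. Put $\sigma=M_{k^*}-1$ and $\sigma'=M_{k^*-1}-1$. If $\sigma'\le\sigma/2$, then $\mu_{k^*}\ge1/(2R)$. Otherwise minimality gives $1/\sigma'-1/\sigma\ge1$, so $\mu_{k^*}\ge\sigma\sigma'\ge1/(2R^2)$.

(ii) Set $M_j=M_n$ for $j>n$. Under every policy, $N$ dominates the birth–death chain with birth rate one and death rates $M_j$. Let $\bar N$ have its stationary law $\pi$. Since $EM_{\bar N}=1$ and $j\mapsto M_j$ is concave, $E\bar N\ge\max\{k_0-1,1/\mu_1\}$. Comparison with an M/M/1 queue gives the last bound.

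For $1\le k<R/2$ we have $M_k\le1+1/k$, so $\pi(j')\ge\pi(j)/e$ whenever $j\le j'\le k$. Thus $P(\bar N\ge k/2)\ge1/4$, which gives the first bound.

(iii) A core server contributes at most $2-2x_i(1-1/M_{k^*})\le2-x_i/R$. Any other server contributes at most $-x_i$. ∎

## 3. A partition into pool and reserve

In Sections 3 and 4 and Appendix A, we assume that $R$ exceeds a sufficiently large constant $R_0(\varepsilon)$. In particular, $R\le17\eta^*$. The notation $o(\cdot)$ refers to $R\to\infty$ with $\varepsilon$ fixed, uniformly over instances. An event has *overwhelming probability* if its complement has probability $O(R^{-k})$ for every $k$. Set

$$w=2\lceil\varepsilon R/2\rceil,\quad \gamma=\frac{\varepsilon^{-6}}{R^2},\quad \beta=\frac{\varepsilon^8}{R},\quad \zeta=\frac\varepsilon5,\quad \alpha=R^{-20},\quad \Lambda=\lceil R^{1/100}\rceil .$$

**Definition 1** (The partition). *Let $m$ be the least index such that $M_m\ge1+\varepsilon^{-3}/R$ or $\mu_{m+1}<\gamma$, where $\mu_{n+1}=0$. Servers $1,\dots,m$ form the* pool *and the others form the* reserve. *Write $M=M_m$. The instance is* simple *if $M\ge1+\varepsilon^{-3}/R$ or $n\le\varepsilon^7R$.*

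Every pool server has rate at least $\gamma$. If $M<1+\varepsilon^{-3}/R$, every reserve server has rate below $\gamma$.

### 3.1. The capacity wasted by the pool

Let $X=\sum_{i\le m}x_i$, and let $\iota=\sum_{i\le m}\mu_i\mathbf 1\{x_i=0\}$ be the wasted capacity. For integers $z\ge w/2$, define

$$\rho_z(u)=\sum_{z<i\le m,\ \mu_i>u}\mu_i,\qquad I(z)=\int_0^\infty\frac{\rho_z(u)}{1-\rho_z(u)}\,du. \tag{1}$$

The integrand is piecewise constant, so $I(z)$ is computable in polynomial time.

**Remark 1.** Suppose that the $z$ fastest servers hold spare jobs and the others hold one job each. Servers faster than $u$ then become idle at rate $\rho_z(u)$, and arrivals refill them at rate at most one. The integrand in (1) is the mean length of the resulting M/M/1 queue. The proofs below justify this interpretation.

**Lemma 3.** *We have $m\le k_0+1+\varepsilon^3R\le2R$ and $-\varepsilon^{-6}/R\le M-1\le2\varepsilon^{-3}/R$. Moreover, $\rho_z\le1-\zeta$. The function $I$ is convex, nonincreasing, at most $C\varepsilon^{-2}/R$, and zero for $z\ge m$. For $z\ge w$,*

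$$\frac{I(z)}{2R}\le I(z)-I(z+1)\le\gamma,\qquad I(z+w)\le(1-\zeta)I(z). \tag{2}$$

*Proof.* Servers $k_0+1,\dots,m-1$ have rates at least $\gamma$ and total rate below $\varepsilon^{-3}/R$. This bounds $m$.

If $M\ge1+\varepsilon^{-3}/R$, the definition of $R$ gives $m\ge R/2$. Then $\mu_m\le M_{m-1}/(m-1)\le5/R$, which bounds $M$ from above. Otherwise $M\ge M_{k^*}-R\gamma$.

Next, $\rho_z(u)\le M(1-z/m)^+\le1-\zeta$, and $\rho_z(u)=0$ for $u\ge2/z$. Hence $I(z)\le2/(z\zeta)$. Because the rates are ordered, $\rho_z(u)$ is convex and nonincreasing in $z$, and so is $I$. Convexity gives (2), using the bound on $I(w/2)$ and the fact that $I$ vanishes from $m\le2R$ onwards. ∎

The next lemma shows that, up to a small correction, no routing rule wastes less than $I$.

**Lemma 4.** *There is a function $G$ of the pool state, with $0\le G\le B/R$, such that every routing decision satisfies $\mathcal AG\ge-C\varepsilon^{-4}/R$. If at most $z-2w$ pool servers have $x_i\ne1$, then also*

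$$\iota+\mathcal AG\ge I(z)-o(1/R).$$

*Proof.* Consider the servers with $w<i\le m$ and $\mu_i>u$. Their rates are at most $2/w$. Let $H_u$ count the idle ones. Let $r(u)$ be the total rate of those holding exactly one job, capped at $1-\zeta$. Then $H_u$ rises at rate at least $r(u)$ and falls at rate at most one. Also $\iota\ge\int_0^{2/w}H_u\,du$.

With $K=\lceil2/\zeta^2\rceil$, put

$$a_h(r)=\frac{(1-\zeta)\min\{h,(2K-h)^+\}}{1-r},\qquad G=\int_0^{2/w}\sum_{h\le H_u}a_h(r(u))\,du.$$

Events affecting the pool have total rate at most three, and each changes $r(u)$ by at most $2/w$. Therefore

$$\mathcal AG\ge\int_0^{2/w}\big(r\,a_{H_u+1}-a_{H_u}\big)\,du-B/R^2 .$$

The first claim follows from $a_h\le K/\zeta$. For the second, observe that

$$h+ra_{h+1}-a_h\ge(1-\zeta)\frac r{1-r}\qquad(h\ge0).$$

Indeed, for $h<K$ the two sides differ by $\zeta h$. For $h\ge K$ the left side is at least $\zeta h-1/\zeta\ge1/\zeta$.

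Under the hypothesis, $r(u)\ge\rho_{z-w}(u)$, since removing the fastest servers removes the most rate. Integration gives $\iota+\mathcal AG\ge(1-\zeta)I(z-w)-B/R^2$. Now apply (2). ∎

### 3.2. The aggregated models

**Definition 2** (The models $\mathcal P^+$ and $\mathcal P^-$). *Let $L=\lceil2/\gamma\rceil$. A state consists of an integer* stock *$Z\ge w-L$ and a set $y$ of busy reserve servers. The stock rises at rate one and falls at rate $d(Z)$, where*

$$d(z)=M\pm\beta-I(z)\quad(z\ge w),\qquad d(z)=d(w)\Big(1-\frac{w-z}L\Big)\quad(z<w).$$

*When $Z>w$, the controller may instantaneously* start *an idle reserve server, which lowers $Z$ by one. It may also wait. A busy server $i$ becomes idle at rate $\nu_i$. The cost rate is $Z+|y|$ and the discount rate is $\alpha$.*

- *The model $\mathcal P^+$ has the plus sign and all reserve servers, with $\nu_i=\mu_i$.*
- *The model $\mathcal P^-$ has the minus sign. It discards servers with $\mu_i<\theta/R^2$ and rounds the other rates down to the form $\nu_i=\theta R^{-2}(1+\theta')^j$.*

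*For a simple instance only $\mathcal P^-$ is used, and all reserve servers are discarded.*

The constants $\theta\le1/4$ and $\theta'\le\varepsilon^7$ depend only on $\varepsilon$ and are chosen in Appendix A. In these models, "core server" means a core server retained in the reserve. By Lemmas 2 and 3, all increments of $d$ lie in $[0,\gamma]$, and those below $w$ are at least $\gamma/4$. Core servers have $\nu_i\ge1/(4R^2)$, and

$$M\pm\beta+\sum_{i\ \mathrm{core}}\nu_i\ge1+\frac1{2R}. \tag{3}$$

Write $\langle g\rangle=\alpha E\int_0^\infty e^{-\alpha t}g(t)\,dt$. Let $v^\pm$ be the least value of $\langle Z+|y|\rangle$ from the state $(w,\emptyset)$. For a number $z$, let $z^+$ and $z^-$ denote its positive and negative parts. The next lemma is proved in Appendix A.

**Lemma 5.**

*(i) Under every policy of either model, and for every $t$,*
$$E\sup_{s\le t}\big(Z^-(s)-\beta(t-s)/2\big)\le\varepsilon R.$$

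*(ii) There is $z^*=BR\ge3R$ such that no optimal stationary policy waits while $Z\ge z^*$ and a core server is idle. Call a policy with this property* prudent.

*(iii) Under any prudent policy of $\mathcal P^-$, with overwhelming probability $Z\le R\Lambda$ and $|y|\le R\Lambda$ throughout $[0,R^{21}]$.*

*(iv) For instances that are not simple, $v^-\le v^++C\varepsilon(R+|v^+|)$.*

### 3.3. A lower bound for all policies

**Theorem 6.** *If the instance is not simple, then $m+v^-\le(1+C\varepsilon)\eta^*$.*

*Proof.* Under any policy, the discounted cost from time $t$ onwards is at least the optimal discounted cost from the empty state. Averaging over $t$ shows that some policy of the real system has $\langle N\rangle\le\eta^*+1$. Fix such a policy.

Drive $\mathcal P^+$ with the same arrivals and reserve clocks. Each pool ring, and each ring of an extra clock of rate $\beta$, lowers $Z$ with probability $d(Z)/(M+\beta)$. Whenever $Z>w$, start any server that is busy in the real system but absent from $y$. Let $q$ be the number of such servers that remain unstarted. Thus $q>0$ implies $Z\le w$.

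Put $D=m-4w+Z+|y|-N$. Starts do not change $D$, and

$$\mathcal AD\le e-\iota-\beta,\qquad e=I(\max\{Z,w\})+\gamma(w-Z)^++\gamma q.$$

Suppose $D\ge0$. Then $X\le m-4w+Z-q$, so the number $h$ of idle pool servers is at least $4w-Z+q$. There are two cases.

- If $h\le w$, then $Z\ge3w$ and $q=0$. At most $X-m+2h\le Z-2w$ pool servers have $x_i\ne1$. Lemma 4 gives $\iota+\mathcal AG\ge e-o(1/R)$.
- If $h>w$, then $\iota\ge\gamma h\ge\gamma\big(w+(w-Z)^++q\big)$. Since $\gamma w\ge\varepsilon^{-5}/R$, the first claim of Lemma 4 gives $\iota+\mathcal AG\ge e$.

In both cases $\mathcal A(D-G)\le-\beta/2$ and $e\le\iota+B/R$. The total jump rate of $D$ is then at most $C\iota+B/R$. Consequently, in every state,

$$\mathcal A\big((D-G)^+\big)^2\le-\beta(D-G)^++C\iota+B/R.$$

Dynkin's formula for $N$ gives $\langle\iota\rangle\le M-1+(\gamma+\alpha)\langle N\rangle$. Applying it also to the last display yields $\langle D\rangle\le B(1+\langle N\rangle/R)$. Hence

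$$m+v^+\le\langle N\rangle+4w+\langle D\rangle\le(1+C\varepsilon)\eta^*.$$

Lemma 5(i) gives $v^+\ge-\varepsilon R$, so Lemma 5(iv) completes the proof. ∎

## 4. The routing algorithm

Stop $\mathcal P^-$, at no further cost, when $Z$ or $|y|$ exceeds $R\Lambda$. Choose a policy that is optimal among the prudent policies of this finite MDP, and let $\hat v$ be its normalised value. Costs are at least $-L$, so Lemma 5(ii)–(iii) gives

$$\hat v\le v^-+o(1). \tag{4}$$

The real system will track a simulated copy of this MDP. A reserve server is *pending* if it belongs to $y$ but is empty in the real system.

Call a pool server *quick* if $\mu_i>R^{-2/3}$ and *slow* if $\mu_i<1/(R\Lambda)$. The *slot* $(i,k)$ is vacant if $x_i<k$. Order the slots in four groups:

1. the slots $(i,1)$ of all pool servers, by increasing $i$;
2. the slots $(i,k)$ of quick servers with $2\le k\le\Lambda^4$, by increasing $k$;
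3. the slots $(i,2)$ of servers that are neither quick nor slow, by increasing $i$;
4. all remaining slots of servers that are not slow, by increasing $k/\mu_i$.

Group 2 contains at most $2R^{2/3}\Lambda^4\le w$ slots.

**Algorithm 1** Routing with an aggregated pool

1. While $N>R^3$, use splitting.
2. Begin an *episode* by setting the simulated state to $(w,\emptyset)$.
3. Raise $Z$ at each arrival. At each pool ring, lower $Z$ with probability $d(Z)/M$. At a ring of $i\in y$, remove $i$ from $y$ with probability $\nu_i/\mu_i$. Make the starts prescribed by the chosen policy.
4. Mark each arrival independently with probability $\Lambda^{-3}$. Send a marked arrival to the server that has been pending longest, if there is one. Send every other arrival to the first vacant slot.
5. End the episode after an independent exponential time of rate $\alpha$, or earlier if the simulated MDP stops. Return to Step 1.

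### 4.1. Performance of Algorithm 1

**Theorem 7.** *The average cost of Algorithm 1 is at most $m+\hat v+C\varepsilon R$.*

*Proof.* Consider one episode. It begins with at most $R^3$ jobs, all at servers of rate at least $\theta/R^2$. With overwhelming probability it lasts at most $R^{21}$ and contains polynomially many relevant events, so we may take union bounds over those events. The pathwise claims below hold with overwhelming probability. In proving each claim, we stop the process at the first failure of an earlier one.

*Part 1: no queue is disproportionately long.* All initial jobs have left by time $R^6$. From then on, slow servers and reserve servers hold at most one job each, and occupied reserve servers belong to $y$. We claim that every pool server that is not slow then satisfies

$$x_i\le\Lambda^2\mu_i(X+R). \tag{5}$$

Suppose $x_i(t)>0$. Let the last arrival to $i$ have filled slot $(i,k)$ at time $s$, and put $\ell=k/\mu_i$. Since $x_i(t)\le k$, there is nothing to prove if $\ell\le\Lambda^2R$.

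Otherwise the slot belongs to group 4, and all earlier slots were full at time $s$. The slow servers have total rate at most $2/\Lambda$, so $X(s)\ge(M-2/\Lambda)\ell-m\ge\ell/2$. Since $k\ge\Lambda$, clock $i$ rings at least $k$ times within time $2\ell$. Hence $t\le s+2\ell$.

Pool rings minus unmarked arrivals have mean rate $o(1)$, so their cumulative difference stays below $\ell/4$ on $[s,s+2\ell]$. Thus $X(t)\ge\ell/4$, which proves (5).

*Part 2: early slots are almost all full.* Let $P$ be an initial segment of the slot order that contains groups 1 and 2 and is contained in groups 1–3. Let it have $k_i$ slots at server $i$, and put

$$H=\sum_{i\le m}(k_i-x_i)^+,\qquad \Delta=\sum_{i\le m}(x_i-k_i)^+.$$

We claim that after time $2R^6$, for every such $P$,

$$\Delta\ge w\quad\Longrightarrow\quad H\le\Lambda^3. \tag{6}$$

If $\Delta\ge w$, then $X+R\le|P|+\Delta+R\le B\Delta$. By (5), the servers with $x_i>k_i$ have total rate at least $\Lambda^{-2}/B$. Their rings do not raise $H$. While $H>0$, every unmarked arrival lowers it. Its drift is therefore at most

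$$M-\Lambda^{-2}/B-(1-\Lambda^{-3})\le-\Lambda^{-2}/(2B).$$

Moreover, $\Delta$ cannot increase while $H>0$. An excursion of $H$ from zero thus reaches $\Lambda^3$ while $\Delta\ge w$ with probability at most $e^{-\Lambda/B}$. The excursion in progress at time $R^6$ starts from $H\le5R$. By time $2R^6$ it has ended or has $\Delta<w$. This proves (6).

*Part 3: the waste is close to $I$.* Put $D=N-(m+Z+|y|)$ and $z=\max\{Z,w\}$. Call a time after $2R^6$ *high* if

$$D\ge2w+(w-Z)^+.$$

At a high time, $X\ge N-|y|\ge m+z+2w$. Let $P$ consist of groups 1 and 2 and the slots $(i,2)$ of group 3 with $i\le z$. Then $\Delta\ge w$, so at most $\Lambda^3$ slots of $P$ are vacant. In particular, every quick server holds at least three jobs.

Among pool servers faster than $u$, let $H_u$ count the idle ones, and let $r(u)$ be the total rate of those holding one job. For $u\le R^{-2/3}$,

$$H_u\le\Lambda^3,\qquad r(u)\le\rho_z(u)+\Lambda^3R^{-2/3}+\frac2\Lambda\mathbf 1\Big\{u<\frac1{R\Lambda}\Big\}. \tag{7}$$

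The count $H_u$ rises at rate $r(u)$. When positive, it falls at rate at least $p=1-\Lambda^{-3}$, because the fastest idle server has priority. In these states and their neighbours, define

$$G'=\int_0^{R^{-2/3}}\frac{H_u(H_u+1)}{2(p-r(u))}\,du\le R^{-1/2}.$$

One event changes $r(u)$ by at most $R^{-2/3}$. Since $\iota=\int_0^{R^{-2/3}}H_u\,du$, a direct calculation and (7) give

$$\iota+\mathcal AG'\le\int_0^{R^{-2/3}}\frac{r(u)}{p-r(u)}\,du+B\Lambda^6R^{-4/3}\le I(z)+o(1/R). \tag{8}$$

*Part 4: the real system tracks the simulation.* Let $q$ be the number of pending servers. Since $q\le R\Lambda$, each pending period lasts at most $2R\Lambda^4$. Servers in $y$ ring at total rate at most $\gamma R\Lambda$. Hence at most $CR\Lambda(1+\gamma(t-s))$ pending periods meet an interval $[s,t]$, and

$$\gamma\int_s^tq\le B\Lambda^5\big(1+(t-s)/R^2\big). \tag{9}$$

At high times, $\mathcal AD\le\iota-\beta-I(z)+\gamma q$. By (8),

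$$\mathcal A(D+G')\le-3\beta/4+\gamma q.$$

If $Z\ge w$, then $D$ has unit jumps at total rate at most $R^{-0.6}$. If $Z<w$, the smaller value of $d(Z)$ only removes upward jumps and adds downward ones. The jumps of $G'$ have size at most $R^{-1/2}$ and total rate at most three. A second-order expansion now shows that

$$\exp\Big(R^{-1/2}\Big[D+G'+\tfrac23\beta t-\gamma\int_0^tq\Big]\Big)$$

is a supermartingale during each spell of high times. By its maximal inequality and (9), a spell beginning at $s$ satisfies $D(t)\le D(s)-\beta(t-s)/2+o(R)$ throughout.

A spell that begins after $2R^6$ has $D(s)\le3w+Z^-(s)+2$. A spell in progress at time $2R^6$ has $D\le3R^6$ at that time. It follows that $N\le R^7$ throughout the episode, and that for $t\ge BR^7$,

$$D(t)\le3w+\sup_{s\le t}\big(Z^-(s)-\beta(t-s)/2\big)+o(R). \tag{10}$$

*Part 5: the average cost.* The period before (10) applies costs at most $BR^{14}$. By Lemma 2(iii), the splitting phase that follows an episode ending with $N$ jobs costs at most $BR^3N^2\le BR^{17}$. Both amounts are $o(1/\alpha)$.

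On the exceptional events, $N$ is at most $R^3$ plus the number of arrivals. Their contribution is negligible by the Cauchy–Schwarz inequality. By (10) and Lemma 5(i), an episode and its subsequent splitting phase therefore have conditional expected cost at most $(m+\hat v+C\varepsilon R)/\alpha$.

The episode lengths are independent and identically distributed. By Lemma 5(iii), their mean is at least $(1-R^{-10})/\alpha$. Wald's identity and the elementary renewal theorem give the result. ∎

## 5. Systems of bounded scale

Now suppose $R\le R_0(\varepsilon)$. If $\mu_1\ge2/\varepsilon$, sending every job to server 1 costs $1/(\mu_1-1)\le(1+\varepsilon)\eta^*$. We may thus assume $\mu_1<2/\varepsilon$. Then $\eta^*\ge\varepsilon/2$, and all core rates lie in $[1/B,B]$.

Let $V_t(x)$ be the least expected total holding cost from state $x$ when exactly $t$ more jobs will arrive.

**Theorem 8.** *Let $T\ge k^*$. The value $V_T(0)$ is attained using only the $\min\{n,T\}$ fastest servers. Route $T$ jobs optimally among these servers, use splitting until the system is empty, and repeat. This policy $\mathcal L$ satisfies*

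$$V_T(0)/T\le\eta^*\le\eta^{\mathcal L}\le V_T(0)/T+B/\sqrt T.$$

*Proof.* Under any policy, divide the jobs into consecutive blocks of $T$. Deleting all earlier jobs can only advance the departures of a block. The sojourn times obtained in this way have expected sum at least $V_T(0)$. They also have second moments bounded uniformly over blocks, so end effects vanish in the time average. This proves the first inequality.

*An interchange.* Let a *leader* act optimally from $x+e_i$, and let a *follower* copy it from $x+e_j$. When the leader first routes a job to $j$, the follower routes it to $i$, and the states merge. Before that, the populations remain equal until one of two events occurs:

- clock $j$ rings while the leader's queue $j$ is empty, and the follower gains a departure;
- clock $i$ rings while the follower's queue $i$ is empty, and the follower loses a departure.

If $x_j=0$ and $\mu_j\ge\mu_i$, the completions can be coupled so that the second event forces the first. Then $V_t(x+e_j)\le V_t(x+e_i)$. When $n\ge T$, one of the first $T$ servers is idle at each of the $T$ arrivals, so the other servers are unnecessary. We work with the restricted system from now on.

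*Marginal costs.* Write $|x|$ for the number of jobs in the core. We have $V_t(x)=\sum_ix_i(x_i+1)/(2\mu_i)+U_t(x)$, where $U_t$ is the optimal cost of the future jobs. It is nondecreasing in both $x$ and $t$.

Splitting empties the core at an expected core holding cost of at most $B(1+|x|^2)$. This follows from Lemma 2(iii), since from any bounded core state the core empties within unit time with probability at least $1/B$. Thus $U_t(x)$ exceeds its value with an empty core by at most $B(1+|x|^2)$. For every server $i$ and every core server $j$, we obtain

$$V_t(x+e_i)-V_t(x)\ge\frac{x_i+1}{\mu_i},\qquad V_t(x+e_j)-V_t(x)\le B(1+|x|^2). \tag{11}$$

*Optimal decisions are balanced.* Apply the interchange to distinct core servers $i$ and $j$. The gain has probability at least $B^{-(x_j+1)}$ and is worth at least $1/\mu_1$. The loss requires $x_i+1$ rings of $i$ before $x_j+1$ rings of $j$. Its probability is at most $2^{x_j+1}e^{-x_i/B}$.

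By (11) and the Cauchy–Schwarz inequality, the expected loss is at most $B(1+|x|^2)2^{x_j}e^{-x_i/B}$. Therefore an optimal decision selects core server $i$ only if

$$x_i\le B_1\Big(\min_{j\le k^*}x_j+\log(2+|x|)\Big), \tag{12}$$

where $B_1\ge1$ depends only on $\varepsilon$.

*A Foster–Lyapunov function.* Choose $\delta\in(0,1]$ with $B_1^\delta\le1+1/(2R_0)$, and put $\Phi=\sum_{i\le k^*}x_i^{1+\delta}$. By (12) and $M_{k^*}\ge1+1/R_0$, we have $\mathcal A\Phi\le-|x|^\delta/B$ once $|x|\ge B$. The jumps of $\Phi$ are at most $B(1+|x|)^\delta$, so

$$\mathcal A\Phi^5\le B-|x|^4/B.$$

Apply Dynkin's formula up to the $T$th arrival. The states $x^{(l)}$ seen by the arrivals satisfy $\sum_{l\le T}E|x^{(l)}|^4\le BT$, and the final state satisfies $E|x|^2\le B\sqrt T$.

By (11) and optimality, the sojourn time $S_l$ of job $l$ has conditional second moment at most $B(1+|x^{(l)}|^4)$. Hence $E\max_lS_l\le B\sqrt T$. The servers outside the core are thus empty within expected time $B\sqrt T$ after the $T$th arrival. By Lemma 2(iii), the core holding cost during that time, and then until the core empties, is at most $B\sqrt T$.

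A regeneration cycle therefore costs at most $V_T(0)+B\sqrt T$ and has mean length at least $T$. ∎

## 6. Proof of Theorem 1

Compute $R$. If $R\le R_0$, use Section 5 with a constant $T$ for which $B/\sqrt T\le\varepsilon^2$. The required dynamic programme is acyclic and has at most $(T+1)4^T$ states.

If $R>R_0$, use Algorithm 1. There are three cases.

*The instance has $M\ge1+\varepsilon^{-3}/R$.* The aggregated model has no decisions. For $z\ge w$ we have $d(z)\ge1+\varepsilon^{-3}/(2R)$, so $v^-\le w+2\varepsilon^3R$. Lemmas 2 and 3 give $m\le\eta^*+2+\varepsilon^3R$.

*The instance is simple and $M<1+\varepsilon^{-3}/R$.* Again there are no decisions. Here $m\le n\le\varepsilon^7R\le w$, so $I(z)=0$ for $z\ge w$. The reserve has total rate at most $\varepsilon/R\le\varepsilon(M_n-1)$. Hence

$$v^-\le w+\frac1{(1-2\varepsilon)(M_n-1)}\le w+\frac{\eta^*}{1-2\varepsilon}.$$

*The instance is not simple.* Then $R<n/\varepsilon^7$. The model $\mathcal P^-$ has at most $B$ distinct reserve rates, and servers of equal rate are interchangeable. It is enough to record $Z$ and the numbers of busy core and non-core servers of each rate. The stopped MDP thus has at most $R^B$ states, and linear programming solves it in polynomial time. Theorem 6 bounds its value.

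In each case, (4) shows that we have computed a number $\hat\eta$ with

$$m+\hat v-1\le\hat\eta\le(1+C\varepsilon)\eta^*.$$

Theorem 7 gives $\eta^*\le\eta^{\mathcal L}\le\hat\eta+C\varepsilon\eta^*$. Finally, finding the first vacant slot requires comparing at most one candidate per server, and the simulated state has polynomial bit length. ∎

## 7. Concluding remarks

For mean response time, the exponential state space of the routing problem is not an obstacle to approximation within any fixed relative error. When the optimal cost is large, the pool affects it through the single function $I$. Dynamic programming is needed only for the very slow servers, and for systems that hold a bounded number of jobs on average.

The constants in the proof are very large, and we make no claim of practical efficiency. The argument also relies on equal holding costs, since both the interchanges and the single counter treat jobs at different servers alike. It therefore does not cover the weighted objectives in the experiments of Alexandre et al. (2025). We leave open the weighted case, and whether the degree of the polynomial can be made independent of $\varepsilon$.

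## Appendix A. Properties of the aggregated models

In this appendix, $B$ is independent of $\theta$ and $\theta'$. A subscript indicates dependence on a further parameter.

Let $V$ be the optimal discounted value function of either model. The rates are bounded, the action sets are finite, and the cost is bounded below with linear growth. Thus $V$ satisfies the optimality equation and a stationary optimal policy exists.

Define $\psi(z)=0$ for $z\le0$, and $\psi(z)-\psi(z-1)=\min\{1,z/w\}$ for $z\ge1$. Then $z^+-w\le\psi(z)\le z^+$. By Lemma 3,

$$\mathcal A\psi(Z)\le\frac1w+(1-d(0))^+\le\frac{2\varepsilon^{-6}}R,\qquad \mathcal A\psi(Z)=1-d(Z)\ \text{ if }Z\ge w. \tag{A.1}$$

A start lowers $\psi(Z)$ by exactly one.

**Lemma 9.** *Let $s'$ be the state $s=(Z,y)$ with one additional job.*

*(i) $V(s')-V(s)\ge1/(\alpha+\gamma)$. If the job is at server $i$, the bound improves to $1/(\alpha+\nu_i)$.*

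*(ii) $V(s')-V(s)\le\varepsilon^{-7}R(R+Z^+)$ if the job is in the stock or at a core server. If it is at another server of rate at least $\theta/R^2$, the bound holds with $B_\theta$ in place of $\varepsilon^{-7}$.*

*(iii) If $i,j\notin y$ and $\nu_i\ge\nu_j$, then $V(Z,y\cup\{i\})\le V(Z,y\cup\{j\})$.*

*Proof.* (i) Let a follower at $s$ copy an optimal leader at $s'$. If the follower has too little stock to copy a start, the leader's extra job passes to that server. This job disappears at rate at most $\gamma$, and at rate $\nu_i$ when it is at server $i$.

(ii) Reverse the roles. The follower puts its extra job on an idle core server whenever that job is in the stock and such a start is allowed. If the leader starts the server holding the extra job, the follower omits the start. Its extra job is then in the stock again.

Divide the lifetime of this job into $\tau_1+\tau_2$. Here $\tau_1$ is the time spent at a server or while the leader's stock is below $w$. The disappearance rates give $E\tau_1\le4R^2$, with an additional $R^2/\theta$ in the non-core case.

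During $\tau_2$, the leader has $Z\ge w$ and all core servers busy. By (2), the extra job then disappears at rate at least $I(Z)/(2R)$. The expected integral of $I(Z)$ over $\tau_2$ is therefore at most $2R$.

Apply Dynkin's formula to the leader's $\psi(Z)$ plus its number of busy core servers. This quantity is nonnegative and does not increase at starts. By (3) and (A.1),

$$\frac{E\tau_2}{2R}\le Z^++R+2R+\frac{2\varepsilon^{-6}}R\,E\tau_1.$$

The claim follows from $V(s')-V(s)\le E(\tau_1+\tau_2)$.

(iii) Let the follower hold its job at $i$ and the leader at $j$. Couple the completions so that the follower's is no later. If the leader starts $i$ before either completion, the follower starts $j$ and the states merge. If the follower completes first, apply (i). ∎

*Proof of Lemma 5(i).* Starts leave $Z\ge w$. Hence $Z$ dominates a stationary birth–death chain with the same rates and with births blocked at $w$. Its law satisfies $\pi(z-1)=d(z)\pi(z)$.

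For $z\le w/2$ we have $d(z)\le d(w)-\gamma w/8\le1-\chi$, where $\chi=\varepsilon^{-4}/R$. Thus $\pi(0)\le2/w$ and $\pi(-a)\le(2/w)e^{-\chi a}$.

For this chain, the supremum is at most its negative part at time $t$, plus the sum of $(a-\beta(t-s)/2)^+$ over all upward jumps from levels $-a$ at times $s\le t$. The expectation is at most

$$\sum_{a\ge1}\pi(-a)\Big(a+\frac{a^2}\beta\Big)\le C\varepsilon^3R.\qquad∎$$

*Proof of Lemma 5(ii).* Suppose an optimal leader waits with $Z\ge z^*$ while core server $i$ is idle. Let a follower start $i$ and then copy the leader. Their costs agree until the first time $\tau$ at which one of the following occurs:

- (a) server $i$ completes in the follower;
- (b) the leader starts a server with rate at most $\nu_i$;
- (c) the leader's stock falls to $m+w+2$.

By Lemma 9, the follower gains at least $R^2/B$ in case (a), loses nothing in case (b), and loses at most $BR^2$ in case (c). Let $p_a$ and $p_c$ be the expectations of $e^{-\alpha\tau}$ on cases (a) and (c). Then

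$$p_a=\nu_iE\int_0^\tau e^{-\alpha t}dt>0.$$

Let $Y$ be the leader's stock plus its number of busy core servers. Before $\tau$, starts do not change $Y$. It has unit jumps at total rate at most three, and drift at most $B/R$ in absolute value. Since $\nu_i\ge1/(4R^2)$, the function $f=(Y-Y(0))^2$ satisfies

$$\mathcal Af\le2B\sqrt f/R+3\le\nu_i(f+BR^2).$$

In case (c), $Y\le4R$. Dynkin's formula with killing at rate $\nu_i$ gives $p_c(z^*-4R)^2\le BR^2p_a$. If $z^*$ is a sufficiently large multiple of $R$, the follower is strictly better. This is a contradiction. ∎

**Lemma 10.** *Let $0<\kappa\le1/4$. Let $W$ be $\psi(Z)$ plus the number of busy servers with $\nu_i\ge\kappa/R^2$, and put $f=e^{W/(20R)}$. Starts do not increase $f$. Whenever a prudent policy waits,*

$$\mathcal Af\le(B_\kappa-f/100)/R^2. \tag{A.2}$$

*Consequently, $\langle f\rangle\le B_\kappa$ and $\alpha E\sum e^{-\alpha t}f\le B_\kappa/R$. The sum runs over starts of servers with $\nu_i<\kappa/R^2$, with $f$ evaluated just before each start.*

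*Proof.* Put $a=1/(20R)$. If $Z\ge z^*$, all core servers are busy and $I(Z)=0$. By (3) and (A.1),

$$\mathcal Af/f\le-a/(2R)+4a^2\le-1/(100R^2).$$

If $Z<z^*$, the counted servers complete at total rate at least $\kappa(W-z^*)/R^2$. By (A.1), the same bound holds once $W\ge B_\kappa R$. In the remaining states, $f\le B_\kappa$ and $\mathcal Af\le B_\kappa/R^2$. This proves (A.2).

An uncounted start lowers $f$ by at least $af/2$. Dynkin's formula gives both consequences. ∎

*Proof of Lemma 5(iii).* Take $\kappa=\theta$, so that every server of $\mathcal P^-$ is counted. By (A.2) and optional stopping, $W$ reaches $R\Lambda/2$ before time $R^{21}$ with probability at most $B_\theta R^{21}e^{-\Lambda/40}$. ∎

*Proof of Lemma 5(iv).* Run an optimal policy of $\mathcal P^+$. Evaluate the value function $V^-$ of $\mathcal P^-$ at $(Z,y')$, where $y'$ consists of the busy servers retained in $\mathcal P^-$. The optimality equation gives $\alpha V^-\le Z+|y'|+\mathcal A^-V^-$, and starts of retained servers do not decrease $V^-$.

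The two models differ in three ways. Their stock death rates differ by at most $2\beta$. The rates of each retained server differ by at most $\theta'\gamma$. Finally, $\mathcal P^+$ can start discarded servers. Dynkin's formula and Lemma 9(ii) therefore yield

$$v^-\le v^++2\varepsilon\langle R+Z^+\rangle+\frac{\theta'B_\theta}R\big\langle|y'|(R+Z^+)\big\rangle+\varepsilon^{-7}R\,\alpha E\sum e^{-\alpha t}(R+Z), \tag{A.3}$$

where the sum runs over starts of discarded servers.

Such a start is optimal, so Lemma 9 gives $1/(\alpha+\theta/R^2)\le\varepsilon^{-7}R(R+Z)$. Hence $R+Z\ge\varepsilon^7R/(2\theta)$. By Lemma 10 with $\kappa=1/4$, the last term of (A.3) is at most

$$BR\sup_{u\ge\varepsilon^7/(2\theta)}u\,e^{-u/20}.$$

Here $B$ does not depend on $\theta$, so we can choose $\theta$ to make this at most $\varepsilon R$.

Lemma 10 with $\kappa=\theta$ then gives $\langle|y'|(R+Z^+)\rangle\le B_\theta R^2$. Choose $\theta'$ so that the third term of (A.3) is at most $\varepsilon R$. Finally, Lemma 5(i) gives $\langle Z^+\rangle\le v^++\varepsilon R$. Substitution in (A.3) proves the claim. ∎
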